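\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal Sensing Matrices with More Than Three Active Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $2\times N$ matrices with unit columns whose worst $K$-column submatrix is as well conditioned as possible. Achanta, Dasgupta and Xu found such matrices for $K\le3$. For every $K\ge4$ with $K\not\equiv2\pmod4$, we prove that the unique optimal design repeats equally spaced directions $m$ times each, where $m$ is the integer nearest to $3K/4$, provided that $m$ divides $N$ and $N/m$ exceeds an absolute constant. For $K\equiv2\pmod4$, $K\ge6$, no repeated uniform design is optimal when $N$ is large. We construct a better design and prove that it is the unique optimum when $K$ is also sufficiently large. Thus the exact optimum for infinitely many $N$, and its asymptotics over all $N$, are determined for all but finitely many $K$. We also obtain a sharp bound when $K$ is a small fixed fraction of $N$.
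\end{abstract}

\section{Introduction}
A network of $N$ linear sensors observes a signal $\mathbf x\in\mathbb R^M$. Each sensor is a unit column of a matrix $A\in\mathbb R^{M\times N}$. Because of scheduling or failures, only a set $S$ of $K$ sensors reports, and the data are
\[
\mathbf y=A_S^T\mathbf x+\mathbf w .
\]
Least squares amplifies the noise $\mathbf w$ by up to $1/\sigma_{\min}(A_S)$. We take $M=2$, where the two squared singular values add up to $K$. Protecting against the worst $S$ then amounts to solving
\[
\min_A\ \max_{|S|=K}\ \frac{\lambda_{\max}(A_SA_S^T)}{\lambda_{\min}(A_SA_S^T)} .
\]
Throughout, uniqueness is up to a common rotation and the order and signs of the columns.

Achanta, Dasgupta and Xu posed this problem and solved it for $K=2$ and $K=3$ \cite{ADX,AXD}. For $K=3$ and even $N$, their design uses $N/2$ equally spaced directions twice each. We know of no earlier solution for any fixed $K\ge4$ and large $N$. Theorems \ref{thm:main}, \ref{thm:two} and \ref{thm:uniform} give one, along an arithmetic progression of $N$, for every $K\not\equiv2\pmod4$ and every sufficiently large $K\equiv2\pmod4$. Theorem \ref{thm:ratio} allows $K$ to be proportional to $N$.

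The closest result for general $K$ is due to Ambrus and Gonz\'alez Merino \cite{AG}, who study signed subset sums. Their planar argument finds $K$ vectors in a short arc. Applied to doubled angles, it bounds the worst determinant of $A_SA_S^T$ by $\lfloor K^2/4\rfloor\sin^2((K-1)\pi/N)$ for $N\ge2K$.\footnote{Theorem 5 in the arXiv version of \cite{AG} also asserts that multiplicity $K-1$ attains their bound. For $K\ge4$ it does not, because the split $(K-1,1)$ between adjacent directions gives a longer sum than the balanced split. We do not use that assertion.} For $K=4$ this is asymptotic to $36\pi^2/N^2$, whereas the true value is asymptotic to $27\pi^2/N^2$. For large $K$, we replace the coefficient $K^4/4$ by the sharp $27K^4/256$.

When $N\to\infty$, the problem becomes the one-dimensional case of average-radius multiple packing, which is studied in high dimensions in \cite{ZV}. Our proofs borrow two classical devices. We start from the minimum of a discrepancy function, as in the cycle lemma \cite{DM}, and we bound a variance through a parabola vanishing at the ends of an interval, as in \cite{BD}.

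\section{Derivation of a Window Identity for $M=2$}
As in \cite{ADX}, write the columns as $(\cos\theta_i,\sin\theta_i)^T$, with angles modulo $\pi$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:det}
\det(A_SA_S^T)=\sum_{i<j,\ i,j\in S}\sin^2(\theta_i-\theta_j)
=\frac14\Big(K^2-\Big|\sum_{j\in S}e^{2\mathrm i\theta_j}\Big|^2\Big).
\end{equation}
The eigenvalues are $K/2\pm\sqrt{K^2/4-\det}$. So the optimal designs are exactly the maximizers of
\[
D(A)=\min_{|S|=K}\det(A_SA_S^T).
\]
We denote the maximum by $D(N,K)$.

Let $R(j,n)$ be the design using each angle $\pi l/n$, $0\le l<n$, exactly $j$ times. For $K/2\le j\le K$ and $n\ge2$,
\begin{equation}\label{eq:R}
D(R(j,n))=j(K-j)\sin^2(\pi/n).
\end{equation}
Indeed, any $K$ columns contain at least $j(K-j)$ pairs with different directions. Each such pair contributes at least $\sin^2(\pi/n)$, and two adjacent directions give equality.

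Let $m$ be the integer nearest to $3K/4$, with ties rounded down, and put
\[
r=K-m,\qquad C=m^3r,\qquad \Gamma=\tfrac{27}{256}K^4 .
\]
For $t=3K/4+E$ we have
\begin{equation}\label{eq:quartic}
t^3(K-t)=\Gamma-E^2\big(K^2/8+(K+E)^2\big).
\end{equation}

Put $h=\pi/N$. List the numbers $(\theta_i+l\pi)/h$, $l\in\mathbb Z$, as a nondecreasing sequence $(x_i)_{i\in\mathbb Z}$, so that $x_{i+N}=x_i+N$. A \emph{window} consists of $K$ consecutive terms. For $y\in\mathbb R^K$, define
\[
\psi(t)=\frac{\sin^2ht}{h^2},\qquad
Q_h(y)=\sum_{i<j}\psi(y_i-y_j),\qquad Q(y)=\sum_{i<j}(y_i-y_j)^2 .
\]
Clearly $Q_h\le Q$. The modulus in \eqref{eq:det} equals $\max_\alpha\sum_{j\in S}\cos2(\theta_j-\alpha)$, and for fixed $\alpha$ the $K$ nearest directions maximize this sum. Hence $D(A)/h^2$ is the minimum of $Q_h$ over all windows.

Fix $\beta>0$. For $d\ge0$, define a ramp, a trapezoid and a remainder by
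\begin{gather*}
w(x)=\min\{1,\max\{0,1+x/\beta\}\},\qquad T_d(x)=w(x)-w(x-d),\\
\sigma_d(x)=(x+\beta)(d-x)-\beta d\,T_d(x).
\end{gather*}
The function $T_d$ vanishes outside $(-\beta,d)$. Inside, $\beta T_d(x)=\min\{x+\beta,d-x,\beta,d\}$. When $d\ge\beta$, we call $-\beta,0,d-\beta,d$ the \emph{knots}.

\begin{lemma}\label{lem:identity}
We have $\sigma_d\ge0$ on $[-\beta,d]$. If $d\ge\beta$, then $\sigma_d(x)$ is the product of the distances from $x$ to the two knots enclosing it. For $y\in[-\beta,d]^K$, put
\[
c=\frac{d-\beta}2,\qquad \delta=\sum_iT_d(y_i)-d,\qquad
\sigma=\sum_i\sigma_d(y_i),\qquad Z=\sum_i(y_i-c).
\]
Then
\begin{equation}\label{eq:id}
Q(y)=\Phi(d)-K(\beta d\delta+\sigma)-Z^2,\qquad
\Phi(d)=\tfrac14K^2(\beta+d)^2-K\beta d^2 .
\end{equation}
\end{lemma}
\begin{proof}
If $d\ge\beta$, then between consecutive knots $\sigma_d$ is a quadratic with leading coefficient $-1$ that vanishes at both ends. If $d<\beta$, the larger of $x+\beta$ and $d-x$ is at least $d$, and the smaller is at least $\beta T_d(x)$. For \eqref{eq:id}, combine $Q=K\sum(y_i-c)^2-Z^2$ with $(x-c)^2=(\beta+d)^2/4-(x+\beta)(d-x)$.
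\end{proof}

The function $U(v)=\sum_{i\in\mathbb Z}[w(x_i)-w(x_i-v)]-v$ is continuous and satisfies
\begin{equation}\label{eq:U}
U(v+d)-U(v)=\sum_{i\in\mathbb Z}T_d(x_i-v)-d .
\end{equation}
For $d=N$ the sum telescopes to $N$, so $U$ is periodic. We \emph{normalize} a design by translating a minimizer of $U$ to $0$ and indexing so that $x_0\le-\beta<x_1$.

\begin{lemma}\label{lem:start}
In a normalized design the following hold.
\begin{enumerate}
\item If $d=x_K\ge0$, the window $(x_1,\dots,x_K)$ has $\delta=U(d)-U(0)\ge0$, and hence $Q\le\Phi(d)$. If $x_K<0$, it has $Q\le\Phi(0)$.
\item If $x_1=-a<0$ and $d=x_{K+1}\ge0$, then one of $(x_1,\dots,x_K)$ and $(x_2,\dots,x_{K+1})$ has $Q\le\Phi(d)-ad$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from \eqref{eq:id} and \eqref{eq:U}. For the second, apply \eqref{eq:id} to both windows with the same $d$. Since $\beta T_d(-a)\le\beta-a$, the first window has $\delta\ge0$ and $\sigma\ge a(\beta-a)$, and the second has $\beta\delta\ge-(\beta-a)$. Average with weights $d/(a+d)$ and $a/(a+d)$. The average of $\beta d\delta+\sigma$ is nonnegative. The two values of $Z$ differ by $a+d$, so the average of $Z^2$ is at least $ad$.
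\end{proof}

This already gives a bound for all parameters, asymptotically sharp when $K$ and $N/K$ both grow.

\begin{theorem}\label{thm:all}
For all $N\ge K\ge2$,
\[
mr\sin^2\frac{\pi}{\lceil N/m\rceil}\le D(N,K)\le\frac{27\pi^2K^4}{256N^2}.
\]
\end{theorem}
\begin{proof}
For the lower bound, delete columns from $R(m,\lceil N/m\rceil)$. For the upper bound, take $\beta=3K/8$ in Lemma \ref{lem:start}. Then $\Phi(3K/4+E)=\Gamma-K^2E^2/8\le\Gamma$.
\end{proof}

In the next two sections we take $\beta=3K/8+1/6$, for which
\begin{equation}\label{eq:Phi}
\Phi\big(\tfrac34K+E\big)=\Gamma+\tfrac1{16}K^2-\tfrac18K^2\big(E+\tfrac23\big)^2-\tfrac16KE^2 .
\end{equation}

\section{$K$ is an Odd Number or a Multiple of $4$}
The doubled directions of \cite{ADX} turn out to be one case of a general rule.

\begin{theorem}\label{thm:main}
Let $K\ge4$, $K\not\equiv2\pmod4$ and $N\ge5K^2$. Then
\[
D(N,K)\le m(K-m)\sin^2(\pi m/N).
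\]
Equality holds if and only if $m$ divides $N$, and then $R(m,N/m)$ is the unique optimal design. In particular, $N^2D(N,K)\to\pi^2m^3(K-m)$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Achievability is \eqref{eq:R}, and the limit then follows using Theorem \ref{thm:all}. Consider a normalized design in which every window has $Q_h\ge Q^*:=mr\psi(m)$. We show that it is $R(m,N/m)$.

Call $y$ \emph{poor} if $Q(y)\le C-K^2/80$. Since $m\le4K/5$,
\[
C-Q^*\le Ch^2m^2/3\le9\pi^2K^2/10^4<K^2/80 .
\]
So a poor vector has $Q_h<Q^*$, and no window is poor. Write $m=3K/4+e$ with $e\in\{0,\pm1/4\}$. By \eqref{eq:quartic}, $C\ge\Gamma-K^2/12$. Thus $Q\le\Gamma-K^2/10$ suffices for a vector to be poor.

\emph{(Reduction to a polytope)}
We first check that
\begin{equation}\label{eq:range}
\Phi(d)\le C-K^2/80\qquad\text{if }0\le d\le\beta\text{ or }d\ge m+1 .
\end{equation}
Write $d=3K/4+E$ and use \eqref{eq:Phi}. If $d\ge m+1$, then $E\ge3/4$ and $\Phi(d)\le\Gamma-3K^2/16$. If $d\le\beta$, then $E\le-K/3$. For $K\ge5$ this gives $(\Phi(d)-\Gamma)/K^2\le\frac1{16}-\frac18-\frac2{27}<-\frac1{10}$. For $K=4$, where $C=\Gamma$, it gives $\frac1{16}-\frac1{18}-\frac2{27}<-\frac1{80}$.

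Moreover, for every $d$,
\[
\Phi(d)-\tfrac14Kd\le\Gamma-\tfrac18K^2-\tfrac16KE^2-\tfrac14KE
\le\Gamma-\tfrac18K^2+\tfrac3{32}K\le\Gamma-\tfrac1{10}K^2 .
\]
Lemma \ref{lem:start} therefore shows that $x_K\ge0$ and $x_1\ge-K/4$, and that $(x_1,\dots,x_K)$ belongs to
\[
\mathcal P=\Big\{y:\ -K/4\le y_1\le\dots\le y_K,\quad y_K\ge0,\quad \sum_iT_{y_K}(y_i)\ge y_K\Big\}.
\]
Under the first two constraints,
\[
T_{y_K}(y_i)=\min\{1,1+y_i/\beta\}-\max\{0,1+(y_i-y_K)/\beta\}
\]
is concave and piecewise linear in $y$. Also $y_K\le K$ on $\mathcal P$. So $\mathcal P$ is a convex polytope.

\emph{(The vertices)}
Let $y^*$ have $m$ coordinates equal to $0$ and $r$ equal to $m$. We claim that every vertex $y\ne y^*$ is poor. Put $d=y_K$. If $d\le\beta$, use \eqref{eq:range}. If $y_1=-K/4$, then $K\sigma\ge\frac14K^2(\beta-K/4)\ge K^2/6$, so $Q\le\Gamma+K^2/16-K^2/6<\Gamma-K^2/10$.

In the remaining case, regard as parameters the number $d$ and each distinct coordinate value that is not a knot. Coordinates equal to $d$ or $d-\beta$ move with $d$. Near $y$, the quantity $\delta$ is affine in these parameters, and all constraints other than $\delta\ge0$ remain valid. At a vertex there can therefore be only one parameter, and $\delta=0$.

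So $d=j$ is an integer, and the values $0$, $u=j-\beta$ and $j$ occur $j-s$, $s$ and $K-j$ times, for some integer $s\ge0$. Expanding,
\[
Q(y)=j^3(K-j)-su\big[su+K\beta-j(2j-K)\big].
\]
There are four cases.
\begin{itemize}
\item If $j\ge m+1$, use \eqref{eq:range}.
\item If $j\le m-1$, the bracket is positive. Apply \eqref{eq:quartic} with $E\le-3/4$ and $K+E=K/4+j\ge5K/8$ to get $Q\le\Gamma-K^2/10$.
\item If $j=m$, $s\ge1$ and $e\le0$, the bracket is $su-K(2e-\frac16)-2e^2\ge u\ge K/4$. Hence $Q\le C-K^2/16$.
\item If $j=m$, $s\ge1$ and $e=1/4$, then $K\ge5$ and $u\ge3K/8$. The bracket is at least $(K-1)/24\ge K/30$. Hence $Q\le C-K^2/80$.
\end{itemize}
This proves the claim.

\emph{(Optimality and uniqueness)}
Since $N\ge5K$, on $\mathcal P$ we have
\[
\rho(y):=\Big|\sum_je^{2\mathrm ihy_j}\Big|=\max_{-K/4\le\alpha\le K}\ \sum_j\cos2h(y_j-\alpha),
\]
and all the arguments of the cosines lie in $[-\pi/2,\pi/2]$. The sum is jointly concave in $(y,\alpha)$, so $\rho$ is concave. By \eqref{eq:det}, every vertex other than $y^*$ has $\rho>\rho(y^*)$, while our window has $\rho\le\rho(y^*)$. Hence $(x_1,\dots,x_K)=y^*$.

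This window has $\delta=0$, so $m$ is another minimizer of $U$. Repeating the argument at $m,2m,\dots$ shows that $x_1,x_2,\dots$ consists of $m$ copies of each nonnegative multiple of $m$. Periodicity gives $m\mid N$ and $A=R(m,N/m)$.
\end{proof}

\section{$K$ is Twice an Odd Number}
Let $K=4k+2$ with $k\ge1$, so that $m=3k+1$ and $r=k+1$. Now $3K/4$ is halfway between two integers, and it pays to insert a single sensor in every other gap. For large $N$, define $b,b'>0$ and $Q^*$ by
\[
b+b'=2m+1,\qquad f(b)=mr\psi(b')=Q^*,\qquad
f(t):=mk\psi(t)+(K-1)\psi(t/2).
\]
By monotonicity there is a unique solution. When $2m+1$ divides $N$, let $A^\circ$ be the design of period $2m+1$ with $m$ points at $0$, one at $b/2$ and $m$ at $b$.

Direct expansion gives $(m+1)^2\big(mk+\frac{K-1}4\big)=C+\frac94k^2+k$. Hence, as $N\to\infty$, $b$ tends to a limit in $(m,m+1)$, and $Q^*$ tends to the number $C'>C$ defined by
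\begin{equation}\label{eq:Cprime}
\frac{2m+1}{\sqrt{C'}}=\frac m{\sqrt C}+\frac{m+1}{\sqrt{C+9k^2/4+k}} .
\end{equation}

\begin{theorem}\label{thm:two}
Let $K=4k+2\ge6$, and let $N$ be sufficiently large in terms of $K$.
\begin{enumerate}
\item No design $R(j,n)$ is optimal. If $2m+1$ divides $N$, then $D(A^\circ)=h^2Q^*$.
\item If $K$ exceeds an absolute constant, then $D(N,K)\le h^2Q^*$. Equality holds if and only if $2m+1$ divides $N$, and then $A^\circ$ is the unique optimal design. For these $K$, $N^2D(N,K)\to\pi^2C'$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Achievability)}
We describe the windows of $A^\circ$ by their multiplicities. Those of the form $(a,K-a)$ with $r\le a\le m$ have $Q_h\ge mr\psi(b')$. Those of the form $(a,1,K-1-a)$ with $k\le a\le m$ have $Q_h\ge f(b)$.

Up to reflection, the others are $(a,1,m,k-a)$ with $0\le a\le k$. Here $Q_h$ is a concave quadratic in $a$, equal to $Q^*$ at $a=k$. The value of $Q$ at $a=0$ exceeds its value at $a=k$ by $k(b+b')((m+1)b'-mb)$, which has a positive limit as $N\to\infty$. So $D(A^\circ)=h^2Q^*$ for large $N$. Deleting columns gives $\liminf N^2D(N,K)\ge\pi^2C'$.

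\emph{(Repeated uniform designs)}
It is enough to find a window of $R(j,n)$ with $Q\le C$. A window starting with the first copy of a direction has $Q=j^4p(q)$, where $q=K/j$ and $p$ interpolates $q^2(q^2-1)/12$ linearly between the integers. For $q\le2$ this is $0$ or $j^3(K-j)\le C$. For $2\le q\le3$ we have $p(q)=5q-9\le8q^4/81$. For $q\ge3$, the error bound for linear interpolation gives
\[
p(q)\le\frac{q^2(q^2-1)}{12}+\frac{(q+1)^2}8\le\frac{8q^4}{81}.
\]
Finally, $C\ge8K^4/81$ because $2/3\le m/K\le3/4$. This proves the first part.

\emph{(Approximate shape of a window)}
From now on, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$. We take $N$ so large that $h\le K^{-2}$, $m<b<m+1$ and $|Q^*-C'|\le1$. By \eqref{eq:quartic} and \eqref{eq:Cprime}, $Q^*=\Gamma-\frac{27}{128}K^2+O(K)$. Consider a normalized design all of whose windows have $Q_h\ge Q^*$.

Let $y$ be a translate of a window, with $y_1\ge-\beta+K/100$, $d=y_K\ge0$ and $\delta\ge-O(1/K)$. Equations \eqref{eq:id} and \eqref{eq:Phi} give
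\[
d=\tfrac34K+O(1),\qquad\delta=O(1/K),\qquad\sigma=O(K),\qquad Z=O(K).
\]
Consecutive knots are $3K/8+O(1)$ apart. By Lemma \ref{lem:identity}, the distances from the coordinates to their nearest knots add up to $O(1)$. No coordinate is near $-\beta$. Let $j-s$, $s$ and $K-j$ of them be near $0$, $d-\beta$ and $d$.

Write $j=3K/4+E$, where $E\in\mathbb Z+\frac12$, and call $(E,s)$ the \emph{type} of $y$. The definition of $\delta$ gives $d=j+O(1/K)$, and then $Z=s(j-\beta)-K(E-\frac1{12})+O(1)$. Thus $s=O(1)$ and $Z=Kz+O(1)$, where $z=\frac38s-E+\frac1{12}$. Now \eqref{eq:id} reads
\begin{equation}\label{eq:F}
0\le\frac{Q(y)-Q^*}{K^2}=F(E,s)-\frac{\beta d\delta+\sigma}K+o(1),\qquad
F(E,s)=\frac{35}{128}-\frac{(E+2/3)^2}8-z^2 .
\end{equation}
We have
\[
F(\tfrac12,1)=\tfrac{13}{128},\qquad F(\tfrac12,2)=-\tfrac1{128},\qquad F(\pm\tfrac12,0)=-\tfrac9{128}.
\]
Every other type has $F<-1/4$. Indeed, it has $E\ge3/2$, or $E=1/2$ and $z\ge17/24$, or $z\ge23/24$.

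\emph{(The first window)}
Since $\Phi(0)<Q^*$, we have $x_K\ge0$. If $x_1=-a<0$, the second part of Lemma \ref{lem:start} gives $x_{K+1}=3K/4+O(1)$ and $a\le35K/96+O(1)$. So $x_1\ge-\beta+K/100$, and \eqref{eq:F} applies to $(x_1,\dots,x_K)$ with $d=x_K$ and $\delta\ge0$. Its type must be $(\frac12,1)$.

From here on, $d,\delta,\sigma$ refer to this window. Write $x_{m+1}=d-\beta-\zeta$, where $\zeta=O(1)$. Then
\begin{equation}\label{eq:budget}
\beta d\delta+\sigma\le\big(\tfrac{13}{128}+o(1)\big)K,\qquad\beta|\zeta|\le\sigma+O(1).
\end{equation}

\emph{(The second window)}
Let $v=x_{m+K+1}$ and $y'=(x_{m+2}-d,\dots,x_{m+K+1}-d)$. We mark the quantities of $y'$ by primes and write $t_-=\max\{-t,0\}$. We have $y_1'=O(1)$, and by \eqref{eq:U},
\[
\delta'=U(v)-U(d)-T_{d'}(-\beta-\zeta)\ge-\delta-\zeta_-/\beta .
\]
So \eqref{eq:F} applies and gives
\[
0\le\frac{Q(y')-Q^*}{K^2}\le F'+\frac{\beta d\delta+2\beta\zeta_-}K+o(1)\le F'+\frac{13}{64}+o(1).
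\]
Hence $y'$ has one of the four listed types.

Suppose that $E'=1/2$, so that $z'\le1/3$. The window one step earlier is obtained by replacing $d'$ with $-\beta-\zeta$. This adds $3K\beta\zeta+O(K)$ to $K\sum(y'_i-c')^2$. It adds $K^2[(z'-\frac98)^2-z'^2]+O(K)\ge\frac{33}{64}K^2-O(K)$ to $Z'^2$. By \eqref{eq:budget}, that window has
\[
\frac{Q-Q^*}{K^2}\le F'+\frac{\beta d\delta+3\beta|\zeta|}K-\frac{33}{64}+o(1)
\le\frac{13+39-66}{128}+o(1)<0,
\]
a contradiction. So $y'$ has type $(-\frac12,0)$.

\emph{(Optimality and uniqueness)}
Consider the groups
\[
X=(x_1,\dots,x_m),\quad Y=(x_{m+2},\dots,x_{2m+1}),\quad W=(x_{2m+2},\dots,x_{m+K+1}),
\]
with means $\bar X,\bar Y,\bar W$. Put $\ell=\bar Y-\bar X$ and
\[
\xi=\sum_X|x|+\sum_W(v-x),\qquad\eta=\sum_Y|x-\bar Y|,\qquad t=x_{m+1}-\bar X-\ell/2 .
\]
We have shown that $\xi,\eta,t$ are $O(1)$, and that $\ell$ and $\bar W-\bar Y$ are $3K/4+O(1)$. Equation \eqref{eq:U} gives
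\begin{align}
0\le U(v)-U(0)&=2m+1-(\bar W-\bar X)-\sum_X\Big(\frac{x_-}\beta+\frac xm\Big)-\Big(\frac1r-\frac1\beta\Big)\sum_W(v-x)\nonumber\\
&\le2m+1-(\bar W-\bar X)-\xi/K.\label{eq:length}
\end{align}

Since $\psi''\le2$, the symmetric function $Q-Q_h$ is convex. Replacing a set of coordinates by their mean therefore lowers $Q_h$ by no more than it lowers $Q$. For subsets of our groups, this loss is at most $K(\xi^2+\eta^2)=O(K(\xi+\eta))$.

The mean of the last $k$ points of $X$ is at least $\bar X$. The mean of the first $k$ points of $Y$ is at most $\bar Y-\eta/(2m)$, because the partial sums of $\bar Y-x$ are concave, vanish at both ends and have maximum $\eta/2$.

Apply these facts to the windows starting at $x_1$, $x_{m-k+1}$ and $x_{m+2}$. With $\gamma$ denoting positive absolute constants and $\Lambda=K(\xi+\eta+|t|)$, we get
\begin{align*}
Q^*&\le f(\ell)+(m-k)\psi'(\ell/2)\,t-\gamma K^2\eta+O(\Lambda),\\
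Q^*&\le f(\ell)-(m-k)\psi'(\ell/2)\,t+O(\Lambda),\\
Q^*&\le mr\psi(\bar W-\bar Y)+O(\Lambda).
\end{align*}
Average the first two with weights $2/3$ and $1/3$, giving the larger weight to one whose $t$-term is nonpositive. The result is $Q^*\le f(\ell)-\gamma K^2(\eta+|t|)+O(\Lambda)$. Both $f'$ and $mr\psi'$ are positive and of order $K^3$ near $3K/4$. Consequently
\[
\ell\ge b+\gamma(\eta+|t|)/K-O(\Lambda/K^3),\qquad\bar W-\bar Y\ge b'-O(\Lambda/K^3).
\]
For large $K$, their sum and \eqref{eq:length} force $\xi=\eta=t=0$. They then force $\ell=b$, $v=2m+1$ and $U(v)=U(0)$. We can repeat the argument from $v$. The design is therefore $A^\circ$, and $2m+1$ divides $N$.
\end{proof}

\section{Arbitrary $K$, $N/K$ is Large}
When $K$ is proportional to $N$, the important integer is the number of directions. Put
\[
g(n)=\frac Nn\Big(K-\frac Nn\Big)\sin^2\frac\pi n,\qquad G=\max_{n\ge1}g(n).
\]
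Choosing $n$ nearest to $4N/(3K)$ shows that $G\ge(1-O(K^2/N^2))h^2\Gamma$. By \eqref{eq:quartic}, every maximizer therefore has $N/n=(3/4+o(1))K$ as $N/K\to\infty$.

\begin{theorem}\label{thm:ratio}
There is an absolute constant $C_0$ such that, for all $K\ge2$ and $N\ge C_0K$,
\[
(1-O(1/K))\,G\le D(N,K)\le G .
\]
Equality holds on the right if and only if some maximizer $n$ of $g$ divides $N$. The optimal designs are then exactly the designs $R(N/n,n)$ for such $n$.
\end{theorem}

\begin{proof}
The lower bound and achievability follow from \eqref{eq:R}, by deleting columns from $R(\lceil N/n\rceil,n)$. For the rest, take any sequence of designs with $N/K\to\infty$ and $D(A)\ge G$. It suffices to show that eventually $A=R(N/n,n)$ for some $n$ with $N/n=(3/4+o(1))K$.

Multiply all positions by $4/K$ and give each point mass $4/K$. This produces a measure $\mu$ with period $P=4N/K$ and mass $P$ per period. In this proof $h=\pi/P$. Windows now have mass $4$, and Lemma \ref{lem:identity} and \eqref{eq:U} hold with integrals in place of sums and $4$ in place of $K$. For $\beta=3/2$, the identity becomes
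\begin{equation}\label{eq:scaled}
Q(\nu)=4\min_\alpha\int(x-\alpha)^2d\nu=27-2(d-3)^2-6d\delta-4\sigma-Z^2 .
\end{equation}
Every window has $Q\ge27-\epsilon$, where $\epsilon=O(P^{-2})$. The same holds for every $\nu\le\mu$ of mass $4$, since a window minimizes $\int(x-\alpha)^2d\nu$ for each $\alpha$. In particular, windows have diameter above $5/2$, so $\mu$ is uniformly bounded on unit intervals.

\emph{(The design is nearly regular)}
Let $\tau_\beta(v)$ be the $K$th point strictly to the right of $v-\beta$. Start from a minimizer $v_0$ of $U$, and put $v_{l+1}=\tau_{3/2}(v_l)$ and $d_l=v_{l+1}-v_l\ge1$. By \eqref{eq:scaled},
\[
U(v_{l+1})-U(v_l)+\frac{(d_l-3)^2}{3d_l}\le\epsilon .
\]
Summing shows that $U(v_l)-\min U\to0$ and $d_l\to3$, uniformly for $l\le P$.

Translate any such $v_l$ to $0$, and let $\mu_\infty$ be a subsequential vague limit. Then
\begin{equation}\label{eq:limit}
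\int T_d\,d\mu_\infty\ge d\qquad(d\ge0).
\end{equation}
Every compactly supported $\nu\le\mu_\infty$ of mass $4$ has $Q(\nu)\ge27$. To see this, approximate $d\nu/d\mu_\infty$ in $L^1(\mu_\infty)$ by continuous functions $0\le\varphi\le1$ with a common compact support and $\int\varphi\,d\mu_\infty>4$. This is possible because $\mu_\infty$ has infinite mass. Then pass to the limit in $4\int(x-\alpha)^2\varphi\,d\mu\ge27-\epsilon$.

Take for $\nu$ the first four units of mass of $\mu_\infty$ in $(-3/2,\infty)$, ending at $d$. By \eqref{eq:scaled} and \eqref{eq:limit}, $d=3$ and $\delta=\sigma=Z=0$. So $\nu$ is carried by $\{0,3/2,3\}$, has mass $1$ at $3$, and has mean $3/4$. It follows that $\mu_\infty$ restricted to $(-3/2,3)$ is one atom of mass $3$ at $0$. Since $T_{3+d}(x)=T_3(x)+T_d(x-3)$, we can repeat the argument at $3,6,\dots$. Thus, on $(-3/2,\infty)$, the limit consists of atoms of mass $3$ at $0,3,6,\dots$.

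Let $n$ be the first index with $v_n\ge v_0+P-1$, so that $n\le P$. By periodicity, every limit point of $v_n-P-v_0$ is one of these atoms. It also lies in $[-1,2]$, so it is $0$. Put $c_l=v_l$ for $0\le l<n$, and $c_{l+n}=c_l+P$. Uniformly in $l$, we have $c_{l+1}-c_l=3+o(1)$, there is mass $3+o(1)$ within $o(1)$ of $c_l$, and there is mass $o(1)$ between consecutive clusters. In particular, $t:=P/n\to3$.

\emph{(A closed chain of windows)}
Now change $\beta$, and with it $T_d$ and $U$, by defining $\rho>0$ and $\beta$ through
\[
te^{\mathrm iht}+(4-t)e^{-\mathrm iht}=\rho e^{\mathrm ih\beta},\qquad 0<h\beta<\pi/2 .
\]
Then $\beta\to3/2$ and $(4-\rho)/h^2\to27/2$. Since $D(A)\ge g(n)$, every window satisfies $|\int e^{2\mathrm ihx}d\nu|\le\rho$.

The nondecreasing map $\tau_\beta$ sends $[c_l-1,c_l+1]$ to within $o(1)$ of $c_{l+1}$. So $\tau_\beta^n-P$ is a nondecreasing self-map of $[c_0-1,c_0+1]$, and it has a fixed point $u_0$. Put $u_l=\tau_\beta^l(u_0)$ and redefine $d_l=u_{l+1}-u_l=3+o(1)$. Let $\nu_l$ be the window that defines $\tau_\beta(u_l)$, translated by $-u_l$, and let $j_l=\int T_{d_l}d\nu_l$. By \eqref{eq:U},
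\[
\sum_{l=0}^{n-1}j_l=\sum_{l=0}^{n-1}d_l=P .
\]

\emph{(Optimality and uniqueness)}
For $d$ near $3$ and $x\in[-\beta,d]$, strict concavity of the cosine gives
\[
\cos2h(x-c)\ge\cos h(\beta+d)+2\sin(h\beta)\sin(hd)\,T_d(x),\qquad c=(d-\beta)/2,
\]
with equality exactly at the knots. Integrating against $\nu_l$ yields $j_l\le H(d_l)$, where
\[
H(d)=\frac{\rho-4\cos h(\beta+d)}{2\sin(h\beta)\sin(hd)} .
\]
The definition of $\rho$ and $\beta$ gives $H(t)=t$. Uniformly on the complex disc $|d-3|\le2$, the function $H$ tends to $2d/3+2-3/d$. It is therefore eventually strictly concave on $[2,4]$. Jensen's inequality gives
\[
P=\sum j_l\le\sum H(d_l)\le nH(t)=P .
\]
So equality holds at every step. In particular $d_l=j_l=t$, and $\nu_l$ has masses $t-s$, $s$, $4-t$ at $0$, $t-\beta$, $t$, for some $s\ge0$. Equality also requires $\int\sin2h(x-c)\,d\nu_l=0$. By the choice of $\beta$, this integral is $2s\sin h(t-\beta)$, so $s=0$. Hence $A=R(N/n,n)$.
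\end{proof}

Combining the two methods reduces the quadratic threshold for optimality in Theorem \ref{thm:main} to a linear one.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $n_0$ such that, for all $K\ge4$ with $K\not\equiv2\pmod4$ and all $n\ge n_0$, the design $R(m,n)$ is the unique optimal design with $N=mn$ columns.
\end{theorem}

\begin{proof}
We return to $h=\pi/N$. Since $m\ge5K/7$, Theorem \ref{thm:main} covers $n\ge7K$. In the other cases, both $n$ and $K$ are large.

\emph{(The case $n\le K$)}
Suppose that $n'\ne n$ maximizes $g$, and put $t=N/n'=(3/4+o(1))K$. Then $|t-m|\ge m/(n+1)\ge2/3$, while $|m-3K/4|\le1/4$. The function $\log(t^3(K-t))$ is stationary at $3K/4$, and in this range its second derivative is $-(64/3+o(1))/K^2$. The function $\log(\psi(t)/t^2)$ has derivative $O(1/(Kn^2))$. Therefore
\[
\log\frac{g(n')}{g(n)}\le-\frac{(t-m)^2}{K^2}+O\Big(\frac{|t-m|}{Kn^2}\Big)<0,
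\]
a contradiction. So $n$ is the only maximizer, and Theorem \ref{thm:ratio} applies.

\emph{(The case $K<n<7K$)}
Apart from $N\ge5K$, the proof of Theorem \ref{thm:main} used the size of $N$ only to show that poor vectors have $Q_h<Q^*=mr\psi(m)$. It applied this only to vectors in some $[-\beta,d]^K$ with $\delta\ge-1$, where $\beta=3K/8+1/6$. We prove that implication again for such a vector $y$.

Suppose that $Q_h(y)\ge Q^*=\Gamma-O(K^2)$. By \eqref{eq:id} and \eqref{eq:Phi}, $d=3K/4+o(K)$, $\delta=O(1)$, $\sigma=O(K^2)$ and $Z=o(K^2)$. Hence $3K/4+o(K)$ coordinates lie at distance $3K/16+o(K)$ from the mean $\bar y$, and $K/4+o(K)$ lie at distance $9K/16+o(K)$. The same is true of $y^*$. So
\[
Q_4(y):=\sum_{i<j}(y_i-y_j)^4=K\sum_i(y_i-\bar y)^4+3\Big(\sum_i(y_i-\bar y)^2\Big)^2
\]
differs from $Q_4(y^*)$ by $o(K^6)$. Since $h=O(K^{-2})$, both vectors satisfy $Q_h=Q-h^2Q_4/3+O(1)$. It follows that $Q(y)\ge C-o(K^2)$, so $y$ is not poor.
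\end{proof}

\section{Conclusion and Future Work}
With many available sensors, an optimal planar design places about three quarters of the active number on each direction. The exact design depends on $K$ modulo $4$, and single sensors appear between the groups when $K\equiv2\pmod4$. As $K$ and $N/K$ grow, the optimal worst-case determinant exceeds that of the uniform design by a factor tending to $81/64$.

Several cases remain open. When the divisibility conditions fail, we have only asymptotic results. For finitely many $K\equiv2\pmod4$, we have shown that $A^\circ$ beats every repeated uniform design, but not that it is optimal. We have not computed the constants in Theorems \ref{thm:two}, \ref{thm:ratio} and \ref{thm:uniform}, and our exact results do not cover small $N/K$.

\end{document}
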